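# On Kahan like inequalities for the total error of Ritz values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the sum of the logarithmic errors of the Ritz values of a positive definite operator can be when only the approximation defects $\eta_i$ of the finite dimensional test space are known. The Ritz values $\mu_i$ can be paired with points $\nu_i$ of the spectrum, no discrete eigenvalue being used more often than its multiplicity, so that
$$\sum_i\Big|\log\frac{\nu_i}{\mu_i}\Big|\le\sum_i\operatorname{arcosh}\frac1{1-\eta_i^2}.$$
No spectral gap is assumed. If the dimension of the test space is unrestricted, the bound is best possible for every prescribed list of nonzero defects. A companion estimate holds for every nonnegative convex error function vanishing at zero, with a pairing that may depend on the function. It yields Kahan's residual theorem for Ritz values with the factor $\sqrt2$ in every Schatten and Ky Fan norm. In the trace norm this replaces the known factor $2$ and is optimal.

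## 1. Introduction

This article is concerned with the total error of a family of Ritz values about whose position in the spectrum nothing is known. Let $\mathbf H$ be a positive definite operator. An $m$-dimensional test space in its form domain has Ritz values $\mu_1\le\dots\le\mu_m$. Grubišić [7] attaches to it *approximation defects* $0\le\eta_1\le\dots\le\eta_m<1$, which are the singular values of a scaled residual. Two kinds of estimates appear in [7]. The quadratic ones use all the defects but need a spectral gap. The linear one, from [8], needs no gap but uses only the largest defect: if the Ritz values lie below the essential spectrum, there are eigenvalues with distinct indices such that
$$\max_i\frac{|\lambda_{j_i}-\mu_i|}{\mu_i}\le\eta_m. \tag{1.1}$$

We ask what the whole list of defects says about the *sum* of the errors when there is no gap. The obvious guess is a bound by a multiple of $\sum\eta_i$, and it is false for every constant. The answer is
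$$\sum_{i=1}^m\Big|\log\frac{\nu_i}{\mu_i}\Big|\le\sum_{i=1}^m\operatorname{arcosh}\frac1{1-\eta_i^2}=\sum_{i=1}^m2\operatorname{arsinh}\frac{\zeta_i}{\sqrt2},\qquad \zeta_i:=\frac{\eta_i}{\sqrt{1-\eta_i^2}}. \tag{1.2}$$
Here the $\nu_i$ are suitable points of the spectrum. Discrete eigenvalues are used according to multiplicity, while points of the essential spectrum may be repeated. For any prescribed nonzero defects, the right side is approached by examples with large $m$.

More generally, for each convex $f:[0,\infty)\to[0,\infty)$ with $f(0)=0$ the $\nu_i$ can be chosen, depending on $f$, so that
$$\sum_{i=1}^m f\Big(\Big|\log\frac{\nu_i}{\mu_i}\Big|\Big)\le\sum_{i=1}^m f(\sqrt2\,\zeta_i). \tag{1.3}$$

Both estimates are proved in Section 3. Their optimality is the subject of Section 4, and Section 5 applies (1.2) to the singularly perturbed Schrödinger operator of [7].

### 1.1. A comparison with known estimates

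The residual estimates that bear on our question fall into three groups.

1. *Absolute estimates without a gap.* Let $K$ be the residual of a test space for a Hermitian matrix, with singular values $s_1\ge s_2\ge\cdots$. Kahan's theorem ([12], see also [2]) gives eigenvalues with distinct indices such that $\max|\lambda_{j_i}-\mu_i|\le\|K\|$. The Hoffman–Wielandt argument gives the factor $1$ in the Hilbert–Schmidt norm too. For general norms, the best result we know is the weak majorization
$$(|\lambda_{j_i}-\mu_i|)_i\prec_w(s_1,s_1,s_2,s_2,\dots)\prec_w 2(s_1,s_2,\dots), \tag{1.4}$$
see [1], [17] and [20, Theorem 5.1]. The factor $2$ cannot simply be dropped [1, p. 188].

2. *Relative estimates without a gap.* The matrix version of (1.1) is found in Drmač and Hari [3]. For matrices, the multiplicative Lidskii theorem [14], applied to $\mathbf H$ and its block diagonal part, bounds the left side of (1.2) by
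$$\sum_i\log\frac{1+\eta_i}{1-\eta_i}=\sum_i2\operatorname{arsinh}\zeta_i. \tag{1.5}$$
Thus (1.2) divides each $\zeta_i$ in (1.5) by $\sqrt2$.

3. *Estimates with a gap or an angle.* The bounds of [7, 9, 10, 15, 20] can be much smaller than ours, but they need such additional information. The recent bound of Zhang and Li [19] for off-diagonal perturbations has an optimal gap dependent factor. When the gap closes it gives (1.4).

Our proof uses the logarithm of a matrix valued Herglotz function, as in the spectral shift operator of Gesztesy, Makarov and Naboko [6]. It also averages over a coupling constant, an idea which [6] traces to Javrjan and to Birman and Solomyak. The scalar case of our trace formula belongs to the classical theory of interlacing sequences, see Kerov [13]. A related extremal problem, for Jacobi matrices whose Krein function equals $1/2$ on a given set, was studied by Remling [16]. Cutting a perturbation at a threshold is a device used in [14, 19]. The new steps are the averaged inequality of Proposition 3.2 and the selection argument of Lemmas 3.3 and 3.4.

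### 1.2. Relationship to Kahan's residual theorem

A limiting case of (1.3) is
$$\sum_{i=1}^m|\lambda_{j_i}-\mu_i|\le\sqrt2\sum_{i=1}^m s_i(K), \tag{1.6}$$
and $\sqrt2$ is the smallest constant valid for all $m$. The same factor works in each Schatten and Ky Fan norm. In comparison, (1.4) gives the factor $2^{1/p}$ in the Schatten $p$-norm, which we improve for $1\le p<2$. It gives the factor $2$ in the Ky Fan $k$-norms with $k\ge2$.

A small example shows why the factor $1$ fails for sums. Take the first two coordinate vectors as a basis of the test space for
$$\mathbf H=\begin{bmatrix}7&1&0\\1&7&\sqrt3\\0&\sqrt3&7\end{bmatrix}.$$
The eigenvalues are $5,7,9$ and the Ritz values are $6,8$. The residual has rank one and norm $\sqrt3$, whereas the absolute errors add up to at least $2$. The defects are $0$ and $1/4$, whereas the relative errors add up to at least $7/24$. The least total logarithmic error is about $0.272$. The bounds (1.2) and (1.5) are about $0.363$ and $0.511$.

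## 2. A factorization approach to Rayleigh–Ritz estimates

We use the following notation.

- $\mathcal H$ is a real or complex Hilbert space of finite or infinite dimension.
- $\Sigma(\mathbf H)$ is the spectrum of $\mathbf H$. A *discrete eigenvalue* is an isolated eigenvalue of finite multiplicity, and the rest of the spectrum is *essential*.
- $\mathsf R(X)$ is the range of $X$, and $x_+=\max\{x,0\}$.
- For a positive definite matrix $A$, $N_A(x)$ is the number of eigenvalues not exceeding $x$, and $\ell(A)$ is the increasingly ordered vector of the logarithms of the eigenvalues.
- An *error function* is a convex function $f:[0,\infty)\to[0,\infty)$ with $f(0)=0$.

For positive definite matrices of equal size,
$$\|\ell(A)-\ell(B)\|_1=\int_0^\infty|N_A-N_B|\frac{dx}x,\qquad\log\frac{\det A}{\det B}=\int_0^\infty(N_B-N_A)\frac{dx}x, \tag{2.1}$$
and by the min-max principle
$$e^{-\varepsilon}B\le A\le e^{\varepsilon}B\quad\Longrightarrow\quad\|\ell(A)-\ell(B)\|_\infty\le\varepsilon. \tag{2.2}$$

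Let $\mathbf H$ be self-adjoint with a strictly positive lower bound, and let $h$ be its closed form. Let $P$ be an orthogonal projection of finite rank $m$ whose range lies in the domain of $h$. The *Rayleigh quotient* $\Xi$ is the operator on $\mathsf R(P)$ defined by $h$, and its eigenvalues are the Ritz values $\mu_i$.

Put $\Psi=P\mathbf H^{-1}|_{\mathsf R(P)}$. Following [7], the $\eta_i^2\in[0,1)$ are the eigenvalues of the pencil $(\Psi-\Xi^{-1},\Psi)$. Equivalently,
$$\frac1{1-\eta_i^2}=1+\zeta_i^2\quad(i=1,\dots,m)\quad\text{are the eigenvalues of }\Xi^{1/2}\Psi\,\Xi^{1/2}. \tag{2.3}$$
We abbreviate
$$\phi(\zeta)=\operatorname{arcosh}(1+\zeta^2)=2\operatorname{arsinh}(\zeta/\sqrt2),\qquad\zeta\ge0,$$
and note that $\phi(0)=0$ and $0<\phi'\le\sqrt2$.

**Definition 2.1.** A *selection* for a self-adjoint operator is an $m$-tuple $(\nu_1,\dots,\nu_m)$ of points of its spectrum in which no discrete eigenvalue occurs more often than its multiplicity.

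For a matrix, or an operator with compact resolvent, this means $\nu_i=\lambda_{j_i}$ with distinct indices $j_i$. A limit of selections is a selection, because discrete eigenvalues are isolated.

Suppose now that $\dim\mathcal H=n=m+r<\infty$ with $r\ge1$. With respect to $\mathsf R(P)\oplus\mathsf R(P)^\perp$ write
$$\mathbf H=\begin{bmatrix}\Xi&K^*\\K&W\end{bmatrix},\qquad Y=(W-K\Xi^{-1}K^*)^{1/2},\qquad D=\operatorname{diag}(\Xi^{1/2},Y).$$
For an arbitrary $r\times m$ matrix $Z$ define
$$U(Z)=\begin{bmatrix}I&0\\Z&I\end{bmatrix},\qquad H(Z)=DU(Z)U(Z)^*D=\begin{bmatrix}\Xi&\Xi^{1/2}Z^*Y\\YZ\Xi^{1/2}&Y(I+ZZ^*)Y\end{bmatrix}.$$
All these matrices have the same Rayleigh quotient $\Xi$ and the same Schur complement $Y^2$.

**Lemma 2.2.**

1. *For $Z=Y^{-1}K\Xi^{-1/2}$ we have $\mathbf H=H(Z)$, and the eigenvalues of $Z^*Z$ are $\zeta_1^2,\dots,\zeta_m^2$.*
2. *For all $Z,Z'$ we have $\|\ell(H(Z))-\ell(H(Z'))\|_\infty\le\|Z-Z'\|$.*

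*Proof.* The identity $\mathbf H=H(Z)$ is immediate. The leading block of $H(Z)^{-1}=D^{-1}U(-Z)^*U(-Z)D^{-1}$ is $\Psi=\Xi^{-1/2}(I+Z^*Z)\Xi^{-1/2}$. So the first assertion follows from (2.3).

For the second, write $U(Z)=U(Z')V$ with $V=U(Z-Z')$. By the singular value decomposition, $VV^*$ is unitarily equivalent to a direct sum of an identity matrix and blocks $\begin{bmatrix}1&s\\s&1+s^2\end{bmatrix}$ with $0\le s\le\|Z-Z'\|$. Such a block has determinant $1$ and trace $2+s^2\le2\cosh s$, so its eigenvalues lie in $[e^{-s},e^s]$. Now use (2.2). ∎

## 3. Kahan like inequality in the absence of spectral gaps

The usual argument compares $\mathbf H$ with its block diagonal part $\operatorname{diag}(\Xi,W)$. Only the eigenvalues of $\Xi$ matter to us, so the second block is at our disposal. We let it run through a segment centered at $W$ and estimate the mean of the resulting errors. Sections 3.1 and 3.2 deal with matrices only.

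### 3.1. Schur complements and a trace formula

**Lemma 3.1.** *Let $G$ and $C$ be positive definite $r\times r$ matrices, let $\Xi$ be a positive definite $m\times m$ matrix, and let $B$ be an $r\times m$ matrix. Put*
$$\Theta(z)=zG-C,\qquad F(z)=\Theta(z)+B(\Xi-z)^{-1}B^*,$$
*and assume that $F(0)$ is negative definite. For real $x$, let $\Pi_\Theta(x)$ and $\Pi_F(x)$ be the spectral projections of $\Theta(x)$ and $F(x)$ for $(0,\infty)$. Then*
$$\int_0^\infty\operatorname{tr}\big[\Theta(x)\big(\Pi_\Theta(x)-\Pi_F(x)\big)\big]\frac{dx}x=\operatorname{tr}\big[C\big(\log C-\log(-F(0))\big)\big]. \tag{3.1}$$

*Proof.* Let $\mathcal S$ consist of the eigenvalues of $\Xi$ and the real points at which $\Theta$ or $F$ is singular. This set is finite. It lies in $(0,\infty)$, since $\Theta(x)\le F(x)\le F(0)<0$ for $x\le0$. The integrand in (3.1) is bounded. It vanishes near $0$, where both projections are zero, and for large $x$, where both equal $I$.

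Take the branch of the logarithm with $-3\pi/2<\arg<\pi/2$. For $y=\operatorname{Im}z>0$ we have $\operatorname{Im}F(z)\ge\operatorname{Im}\Theta(z)=yG$. So the spectra of $-F(z)$ and $-\Theta(z)$ lie in the open lower half-plane. Therefore
$$g(z)=\operatorname{tr}\big[\Theta(z)\big(\log(-F(z))-\log(-\Theta(z))\big)\big]$$
is holomorphic near every point of the closed upper half-plane outside $\mathcal S$.

For real $x\notin\mathcal S$ we have $\log(-F(x))=\log|F(x)|-i\pi\Pi_F(x)$, and likewise for $\Theta$. The trace of a product of two Hermitian matrices is real, so
$$\operatorname{Im}g(x)=\pi\operatorname{tr}\big[\Theta(x)\big(\Pi_\Theta(x)-\Pi_F(x)\big)\big]. \tag{3.2}$$
In particular, $g$ is real on $(-\infty,0]$.

*Behavior at infinity.* The matrices $-F(z)/|z|$ and $-\Theta(z)/|z|$ differ by $O(|z|^{-2})$. They approach the compact set $\{-e^{i\theta}G:0\le\theta\le\pi\}$, near which the matrix logarithm is Lipschitz. Hence $\log(-F)-\log(-\Theta)=O(|z|^{-2})$, and $g(z)=O(|z|^{-1})$ uniformly in the closed upper half-plane.

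*Behavior near $\mathcal S$.* Let $z$ be close to $\mathcal S$ with $y>0$, and let $A$ be $-iF(z)$ or $-i\Theta(z)$. Then $\operatorname{Re}A\ge\gamma y$ for a fixed $\gamma>0$, and $\|A\|=O(1/y)$. We have
$$\log(-iA)=-\frac{i\pi}2I+\int_0^\infty\big[(1+s)^{-1}I-(A+s)^{-1}\big]\,ds.$$
The norm of the integrand is at most $(1+s)^{-1}+(\gamma y+s)^{-1}$, and also at most $(1+\|A\|)/s^2$. Splitting the integral at $s=1+\|A\|$ gives $g(z)=O(\log(1/y))$. So the integral of $g(z)/z$ over an upper semicircle of radius $\varepsilon$ about a point of $\mathcal S$ tends to zero with $\varepsilon$.

Now integrate $g(z)/z$ around a large upper half-disc, indented at $0$ and at the points of $\mathcal S$. In the limit, the indentation at $0$ contributes $-i\pi g(0)$ and the other arcs contribute nothing. Taking imaginary parts gives $\int_0^\infty\operatorname{Im}g(x)\,dx/x=\pi g(0)$. By (3.2) this is (3.1). ∎

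For an $r\times m$ matrix $Z$ and $-1\le t\le1$ define
$$\Phi(Z)=\phi\big((ZZ^*)^{1/2}\big),\qquad W_t(Z)=Y\big(\cosh\Phi(Z)+t\sinh\Phi(Z)\big)Y.$$
Each $W_t(Z)$ is positive definite. Since $\cosh\Phi(Z)=I+ZZ^*$, the matrix $W_0(Z)$ is the second diagonal block of $H(Z)$.

**Proposition 3.2.** *For every $Z$,*
$$\frac12\int_{-1}^1\big\|\ell(H(Z))-\ell\big(\operatorname{diag}(\Xi,W_t(Z))\big)\big\|_1\,dt\le\operatorname{tr}\Phi(Z). \tag{3.3}$$

*Proof.* Enlarging $\Xi$ by an identity block and $Z$ by zero columns adds the same eigenvalues to both matrices. By (2.1) this changes neither side, so we may assume $m\ge r$. Both sides are continuous in $Z$, so we may also assume that $Z$ has rank $r$. Then $\Phi$ is positive definite. We drop the argument $Z$ from the notation.

Put $L=Y(\sinh\Phi)^{1/2}$ and use the functions of Lemma 3.1 with
$$G=L^{-1}L^{-*},\qquad C=L^{-1}W_0L^{-*}=\coth\Phi,\qquad B=L^{-1}YZ\Xi^{1/2}.$$
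Then $x-W_t=L(\Theta(x)-t)L^*$. The Schur complement of $\Xi-x$ in $H-x$ is $-LF(x)L^*$, and in particular $-F(0)=(\sinh\Phi)^{-1}$.

Fix $x>0$ outside the finite set $\mathcal S$, and let $\vartheta_1\ge\dots\ge\vartheta_r$ be the eigenvalues of $\Theta(x)$. By Sylvester's law of inertia,
$$\xi:=N_H(x)-N_\Xi(x)=\operatorname{rank}\Pi_F(x),\qquad N_{W_t}(x)=\#\{k:\vartheta_k\ge t\}.$$
Consequently
$$|\xi-N_{W_t}(x)|=\#\{k\le\xi:\vartheta_k<t\}+\#\{k>\xi:\vartheta_k\ge t\}.$$
For every real $\vartheta$,
$$\tfrac12\operatorname{meas}\{t\in[-1,1]:t\le\vartheta\}\le\tfrac12(1-|\vartheta|)_++\vartheta_+,$$
with equality for $\vartheta\le1$. Apply this to $\vartheta_k$ for $k>\xi$ and, reflecting $t$, to $-\vartheta_k$ for $k\le\xi$. Since $(-\vartheta)_+=\vartheta_+-\vartheta$, we obtain
$$\frac12\int_{-1}^1|\xi-N_{W_t}(x)|\,dt\le\frac12\sum_k(1-|\vartheta_k|)_++\sum_k(\vartheta_k)_+-\sum_{k\le\xi}\vartheta_k.$$

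We rewrite or estimate the three sums. The first equals $\int_0^1(N_{W_{-t}}(x)-N_{W_t}(x))\,dt$, and the second equals $\operatorname{tr}(\Theta\Pi_\Theta)$. The third is at least $\operatorname{tr}(\Theta\Pi_F)$ by Ky Fan's maximum principle [4], because $\Pi_F$ is an orthogonal projection of rank $\xi$. Thus
$$\frac12\int_{-1}^1|N_H-N_\Xi-N_{W_t}|\,dt\le\frac12\int_0^1(N_{W_{-t}}-N_{W_t})\,dt+\operatorname{tr}\big[\Theta(\Pi_\Theta-\Pi_F)\big]. \tag{3.4}$$

Integrate (3.4) against $dx/x$. By (2.1) its left side becomes the left side of (3.3), and the first term on the right becomes
$$\frac12\int_0^1\log\frac{\det W_t}{\det W_{-t}}\,dt=\int_0^1\operatorname{tr}\operatorname{artanh}(t\tanh\Phi)\,dt=\operatorname{tr}\Phi-\operatorname{tr}(\coth\Phi\,\log\cosh\Phi).$$
By Lemma 3.1 the second term becomes $\operatorname{tr}(\coth\Phi\,\log\cosh\Phi)$. The two add up to $\operatorname{tr}\Phi$. ∎

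### 3.2. Selecting the eigenvalues

Proposition 3.2 already proves (1.2) for matrices. A general error function is a mixture of the functions $(x-\tau)_+$, and each threshold $\tau$ will have its own comparison matrix. The next two lemmas show that a single selection does as well as all of these, provided that they vary slowly with $\tau$.

**Lemma 3.3.** *Let $\alpha:\mathbb R\to\mathbb R$ be nondecreasing and put $\sigma(x)=x-\alpha(x)$. For $\tau\ge0$ let $\chi_\tau$ equal $1$ where $\sigma>\tau$, $-1$ where $\sigma<-\tau$, and $0$ elsewhere. If $c:[0,\infty)\to\mathbb R$ is bounded and $1$-Lipschitz, then there is a number $\hat c$ such that*
$$\int_{c(\tau)}^{\hat c}\chi_\tau(x)\,dx\le0\qquad\text{for all }\tau\ge0.$$

*Proof.* The set $\{\tau\ge0:|\sigma(c(\tau))|\ge\tau\}$ contains $0$ and is bounded. Let $\tau_*$ be its supremum and put $c_*=c(\tau_*)$. The assertion is invariant under replacing $\alpha(x)$ by $-\alpha(-x)$ and $c$ by $-c$. So we may assume that $\sigma(c(\tau_k))\le-\tau_k$ for some sequence $\tau_k\to\tau_*$.

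Put $\hat c=c_*+\tau_*$. If $x>c_*$, then $\alpha(x)\ge\alpha(c(\tau_k))\ge c(\tau_k)+\tau_k$ for large $k$, and hence $\sigma(x)\le x-\hat c$. Therefore
$$\int_{c_*}^{\hat c}\chi_\tau\,dx\le-(\tau_*-\tau)_+.$$

It remains to show that $\int_{c(\tau)}^{c_*}\chi_\tau\,dx\le(\tau_*-\tau)_+$. For $\tau\le\tau_*$ this follows from the Lipschitz condition. For $\tau>\tau_*$, every $x$ strictly between $c_*$ and $c(\tau)$ equals $c(\tau')$ for some $\tau'\in(\tau_*,\tau)$. Then $|\sigma(x)|<\tau'<\tau$, so the integral vanishes. ∎

**Lemma 3.4.** *Let $a\in\mathbb R^{m+r}$ and $b\in\mathbb R^m$ be increasingly ordered, with $a_i\le b_i\le a_{i+r}$. For $c\in\mathbb R^r$ let $z$ be the increasing rearrangement of $(b,c)$, and put*
$$e_\tau(c)=\sum_{l=1}^{m+r}(|a_l-z_l|-\tau)_+.$$
*Let $c_1(\tau)\le\dots\le c_r(\tau)$ be bounded $1$-Lipschitz functions of $\tau\ge0$. Then there are indices $j_1<\dots<j_m$ such that*
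$$\sum_{i=1}^m(|a_{j_i}-b_i|-\tau)_+\le e_\tau(c(\tau))\qquad\text{for all }\tau\ge0.$$

*Proof.* Let $n_a(x)$ be the number of entries of $a$ not exceeding $x$, and similarly for $b$ and $c$. Put
$$u(x)=n_a(x-\tau)-n_b(x),\qquad v(x)=n_a(x+\tau)-n_b(x).$$
By interlacing, $u\le r$ and $v\ge0$. Counting the $l$ with $a_l+\tau\le x<z_l$, and those with $z_l\le x<a_l-\tau$, gives
$$e_\tau(c)=\int_{\mathbb R}\big[(u-n_c)_++(n_c-v)_+\big]\,dx.$$
With $k$ ranging over $1,\dots,r$ we have
$$(u-n_c)_+\le\#\{k\le u:c_k>x\},\qquad(n_c-v)_+\le\#\{k>v:c_k\le x\}.$$
Both are equalities when $c$ is increasingly ordered.

Define $\sigma_k(x)=x-a_{n_b(x)+k}$. The subtracted term is a bounded nondecreasing step function. The condition $k\le u(x)$ means $\sigma_k(x)\ge\tau$, and $k>v(x)$ means $\sigma_k(x)<-\tau$. Since $\sigma_k=\tau$ at only finitely many points,
$$e_\tau(c)\le\sum_{k=1}^r\Big(\operatorname{meas}\{x<c_k:\sigma_k(x)>\tau\}+\operatorname{meas}\{x>c_k:\sigma_k(x)<-\tau\}\Big), \tag{3.5}$$
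again with equality for increasingly ordered $c$.

The $k$-th term in (3.5) is finite. When $c_k$ moves from $c_k(\tau)$ to $\hat c_k$, it changes by the integral in Lemma 3.3, formed with $\sigma_k$. That lemma therefore gives a vector $\hat c$, independent of $\tau$, with $e_\tau(\hat c)\le e_\tau(c(\tau))$ for all $\tau$. Let $j_i$ be the position of $b_i$ in the increasing rearrangement of $(b,\hat c)$. The sum to be estimated is then part of the sum $e_\tau(\hat c)$. ∎

### 3.3. The eigenvalue estimates

**Theorem 3.5.** *Let $\mathbf H$ be a self-adjoint operator with a strictly positive lower bound. Let $\mu_i$ and $\eta_i$ be the Ritz values and the approximation defects of an $m$-dimensional test space in its form domain, and put $\zeta_i=\eta_i/\sqrt{1-\eta_i^2}$.*

**(a)** *There is a selection such that*
$$\sum_{i=1}^m\Big|\log\frac{\nu_i}{\mu_i}\Big|\le\sum_{i=1}^m\operatorname{arcosh}\frac1{1-\eta_i^2}.$$

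**(b)** *For every error function $f$ there is a selection such that*
$$\sum_{i=1}^mf\Big(\Big|\log\frac{\nu_i}{\mu_i}\Big|\Big)\le\sum_{i=1}^mf(\sqrt2\,\zeta_i).$$

*Proof.* Assume first that $\dim\mathcal H=m+r<\infty$. The case $r=0$ is trivial, so let $\mathbf H=H(Z)$ as in Lemma 2.2. For $\tau\ge0$ let $Z_\tau$ be obtained from $Z$ by keeping the singular vectors and replacing each singular value $s$ by $(s-\tau/\sqrt2)_+$. Then $\|Z-Z_\tau\|\le\tau$ and
$$\operatorname{tr}\Phi(Z_\tau)=\sum_i\phi\big((\zeta_i-\tau/\sqrt2)_+\big)\le\sum_i(\sqrt2\,\zeta_i-\tau)_+. \tag{3.6}$$

Fix $t\in[-1,1]$. The matrices $\Phi(Z_\tau)$ are diagonal in a common basis. Their diagonal entries are $1$-Lipschitz in $\tau$, because $\phi'\le\sqrt2$. The function
$$x\mapsto\log(\cosh x+t\sinh x)=\log\Big(\frac{1+t}2e^x+\frac{1-t}2e^{-x}\Big)$$
is $1$-Lipschitz as well. Hence $W_t(Z_\tau)\le e^{|\tau-\tau'|}W_t(Z_{\tau'})$ for all $\tau,\tau'$. By (2.2), the entries of $c(\tau)=\ell(W_t(Z_\tau))$ are $1$-Lipschitz. They are bounded, since $Z_\tau=0$ for large $\tau$.

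By Cauchy's interlacing theorem, Lemma 3.4 applies to $a=\ell(\mathbf H)$, $b=\ell(\Xi)$ and this $c(\tau)$. By Lemma 2.2, the entries of $a$ differ from those of $\ell(H(Z_\tau))$ by at most $\tau$. So there is a selection, depending only on $t$, such that for all $\tau\ge0$
$$\sum_i\Big(\Big|\log\frac{\nu_i}{\mu_i}\Big|-\tau\Big)_+\le e_\tau(c(\tau))\le\Delta(t,\tau), \tag{3.7}$$
where
$$\Delta(t,\tau)=\big\|\ell(H(Z_\tau))-\ell\big(\operatorname{diag}(\Xi,W_t(Z_\tau))\big)\big\|_1.$$

Every error function has the form $f(x)=\int_{[0,\infty)}(x-\tau)_+\,d\rho(\tau)$, where $\rho([0,\tau])$ is the right derivative of $f$ at $\tau$. Let $M$ be the minimum of $\sum f(|\log(\nu_i/\mu_i)|)$ over the finitely many selections. Integrating (3.7) gives $M\le\int\Delta(t,\tau)\,d\rho(\tau)$ for every $t$. The function $\Delta$ is continuous and nonnegative. Averaging over $t$ and applying Proposition 3.2 to each $Z_\tau$, we find
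$$M\le\int\operatorname{tr}\Phi(Z_\tau)\,d\rho(\tau).$$
The unit mass at $\tau=0$ gives (a), and (3.6) gives (b).

Now let $\mathcal H$ be arbitrary. Let $\mathsf E$ be the spectral measure of $\mathbf H$, and let $X$ be an isometry from the $m$-dimensional coordinate space onto $\mathsf R(P)$. For $N\in\mathbb N$, cover $\Sigma(\mathbf H)\cap(0,N]$ by finitely many disjoint intervals $J=(x,x']$ with $0<x<x'\le N$ and $x'/x\le e^{1/N}$. Define a function $p_N$ on these intervals as follows.

- If $\mathsf E(J)$ has finite rank, $p_N$ is the identity on $J$.
- Otherwise the closure of $J$ contains a point of the essential spectrum, and $p_N$ maps all of $J$ to one such point.

Put $X_N=\mathsf E((0,N])X$. The operator $p_N(\mathbf H)$ on the range of $\mathsf E((0,N])$ has finite spectrum. So its smallest invariant subspace containing $\mathsf R(X_N)$ is finite dimensional. Let $H_N$ be its restriction to that subspace. Each eigenvalue of $H_N$ either lies in the essential spectrum of $\mathbf H$, or is a discrete eigenvalue of $\mathbf H$ of at least the same multiplicity. Thus a selection for $H_N$ is a selection for $\mathbf H$.

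By dominated convergence, the matrices $M_k=X_N^*H_N^kX_N$ for $k=-1,0,1$ converge to the matrices of $\Psi$, $I$ and $\Xi$. Hence $\mathsf R(X_N)$ has dimension $m$ for large $N$. Its Ritz values for $H_N$ are the eigenvalues of $M_0^{-1}M_1$, and its numbers $1+\zeta_i^2$ are the eigenvalues of $M_0^{-1}M_1M_0^{-1}M_{-1}$. These converge to the corresponding quantities for $\mathbf H$.

Apply the finite dimensional result to $H_N$. If $f\not\equiv0$, then $f$ is continuous and tends to infinity, so the selections stay in a compact subset of $(0,\infty)^m$. Any limit point is a selection with the required property. This proves (a), and (b) for $f\not\equiv0$. For $f\equiv0$, use the selection from (a). ∎

Taking $f(x)=e^x-1$ gives an estimate in the error measure of (1.1):
$$\sum_i\frac{|\nu_i-\mu_i|}{\mu_i}\le\sum_i\big(e^{\sqrt2\,\zeta_i}-1\big).$$
As $\eta_m\to0$, the right side is $(\sqrt2+O(\eta_m))\sum\eta_i$.

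**Corollary 3.6.** *Let $\mathbf A$ be self-adjoint and bounded from below. Let the $m$-dimensional test space $\mathsf R(P)$ lie in the operator domain of $\mathbf A$, with Ritz values $\mu_i$ and residual $K=(I-P)\mathbf A|_{\mathsf R(P)}$. For every error function $f$ there is a selection for $\mathbf A$ such that*
$$\sum_{i=1}^mf(|\nu_i-\mu_i|)\le\sum_{i=1}^mf\big(\sqrt2\,s_i(K)\big).$$

*Proof.* We may assume $f\not\equiv0$. For large $\gamma$ let $\Xi_\gamma$ and $\Psi_\gamma$ belong to $\mathbf A+\gamma$. Expanding $K=(\mathbf A+\gamma)|_{\mathsf R(P)}-\Xi_\gamma$ gives
$$\Xi_\gamma^{1/2}\Psi_\gamma\Xi_\gamma^{1/2}-I=\Xi_\gamma^{-1/2}K^*(\mathbf A+\gamma)^{-1}K\,\Xi_\gamma^{-1/2}.$$
As $\gamma\to\infty$, we have $\gamma(\mathbf A+\gamma)^{-1}\to I$ strongly and $\Xi_\gamma/\gamma\to I$. By (2.3), the numbers $\gamma\zeta_i$ converge to the singular values of $K$.

Apply Theorem 3.5(b) to $\mathbf A+\gamma$ and the function $x\mapsto f(\gamma x)$, and write the resulting selection as $(\nu_i^\gamma+\gamma)_i$. The quantities $\gamma\,\big|\log\frac{\nu_i^\gamma+\gamma}{\mu_i+\gamma}\big|$ stay bounded, and therefore so do the $\nu_i^\gamma$. Along a subsequence $\nu_i^\gamma\to\nu_i$, and these quantities tend to $|\nu_i-\mu_i|$. ∎

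**Corollary 3.7.** *Let $|||\cdot|||$ be a Schatten $p$-norm with $1\le p\le\infty$, a Ky Fan norm, or a positive linear combination of Ky Fan norms. Under the assumptions of Theorem 3.5 and of Corollary 3.6, respectively, there are selections such that*
$$|||\operatorname{diag}(\log(\nu_i/\mu_i))|||\le\sqrt2\,|||\operatorname{diag}(\zeta_i)|||,\qquad|||\operatorname{diag}(\nu_i-\mu_i)|||\le\sqrt2\,|||K|||.$$

*Proof.* For $p<\infty$ take $f(x)=x^p$. The case $p=\infty$ is the first Ky Fan norm. The sum $\|x\|_{(k)}$ of the $k$ largest entries of a nonnegative vector satisfies
$$\|x\|_{(k)}\le k\tau+\sum_i(x_i-\tau)_+,$$
with equality when $\tau$ is the $k$-th largest entry. For the norm $\sum w_k\|\cdot\|_{(k)}$ take $f(x)=\sum w_k(x-\tau_k)_+$. Here $\tau_k$ is the $k$-th largest of the numbers $\sqrt2\,\zeta_i$ in the first case, and $\sqrt2\,s_k(K)$ in the second. ∎

**Remark 3.8.** After $m$ steps of the Lanczos method for a Hermitian matrix, in exact arithmetic, the residual has rank at most one. Its norm is the last off-diagonal coefficient $\beta_m$. So the $m$ Ritz values can be matched to eigenvalues with distinct indices, with a *total* error of at most $\sqrt2\,\beta_m$.

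## 4. A simple extremal model problem

We use the following classical fact [18, 11], see also [5] for the version without tridiagonal structure. If $\lambda_0<\mu_1<\lambda_1<\dots<\mu_m<\lambda_m$, then there is a real symmetric tridiagonal matrix with positive off-diagonal entries and eigenvalues $\lambda_j$ whose leading $m\times m$ block has the eigenvalues $\mu_i$. As the test space for such a matrix we take the span of the first $m$ coordinate vectors.

**Theorem 4.1.** *Let $\eta^{(1)},\dots,\eta^{(r)}\in(0,1)$ and $\varepsilon>0$. There are a positive definite matrix $\mathbf H$ and a test space whose nonzero defects are exactly $\eta^{(1)},\dots,\eta^{(r)}$, such that both*
$$\sum_i\min_{\lambda\in\Sigma(\mathbf H)}\Big|\log\frac\lambda{\mu_i}\Big|\qquad\text{and}\qquad\sum_i\min_{\lambda\in\Sigma(\mathbf H)}\frac{|\lambda-\mu_i|}{\mu_i}$$
*exceed $\sum_k\operatorname{arcosh}\big(1/(1-(\eta^{(k)})^2)\big)-\varepsilon$.*

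*Proof.* First let $r=1$, with prescribed defect $\eta$, and put $\omega=\operatorname{arcosh}(1/(1-\eta^2))$. For $d>0$ choose
$$\lambda_j=e^{2jd}\quad(0\le j\le m),\qquad\mu_i=e^{(2i-1)d}\quad(1\le i\le m).$$
The blocks $W$ and $Y$ are scalars, and
$$W=\operatorname{tr}\mathbf H-\operatorname{tr}\Xi=\frac{1+e^{(2m+1)d}}{1+e^d},\qquad Y^2=\frac{\det\mathbf H}{\det\Xi}=e^{md}.$$
By Lemma 2.2 only $\zeta_m$ is nonzero, and
$$1+\zeta_m^2=\frac W{Y^2}=\frac{\cosh((m+\frac12)d)}{\cosh(d/2)}.$$
This expression is continuous in $d$ and lies between $\cosh(md)$ and $\cosh((m+\frac12)d)$. So we can choose $d$ to make it equal to $\cosh\omega$, and then
$$\frac{2m}{2m+1}\,\omega\le md\le\omega.$$
The two sums in the theorem equal $md$ and $m(1-e^{-d})$. Both tend to $\omega$ as $m\to\infty$.

For general $r$ take a direct sum of $r$ such examples. Multiplying a summand by a positive number changes neither its defects nor its relative errors. We may therefore place the spectra of the summands so far apart that each minimum is attained within the same summand. ∎

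Thus Theorem 3.5(a) cannot be improved for any list of nonzero defects, as long as $m$ is unrestricted. Letting the single nonzero defect tend to $0$ shows that the factor $\sqrt2$ in Theorem 3.5(b) is optimal for $f(x)=x$. Letting it tend to $1$ shows that no estimate $\sum|\nu_i-\mu_i|/\mu_i\le C\sum\eta_i$ holds with a universal constant $C$.

**Proposition 4.2.** *The factor $\sqrt2$ in (1.6) and in Remark 3.8 cannot be replaced by a smaller constant independent of $m$.*

*Proof.* Take the eigenvalues $-m,-m+2,\dots,m$ and the Ritz values $-m+1,-m+3,\dots,m-1$. The last diagonal entry is $0$, by comparison of traces. Comparison of Hilbert–Schmidt norms gives
$$2\|K\|^2=\sum_j\lambda_j^2-\sum_i\mu_i^2=m(m+1).$$
The residual has rank one, and each Ritz value is at distance $1$ from the spectrum. So the total error is at least $m=\sqrt{2m/(m+1)}\,\|K\|$. The test space is the Krylov space of the first coordinate vector, so this is a Lanczos run. ∎

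## 5. A stiff Schrödinger operator

Consider the model problem of [7],
$$h_\kappa(u,v)=\int_0^\infty u'v'\,dx+\kappa^2\int_1^\infty uv\,dx,\qquad u,v\in H_0^1(0,\infty),\quad\kappa>0,$$
with the associated operator $\mathbf H_\kappa$. Let $u_q=\sqrt2\sin(q\pi x)$ on $[0,1]$, extended by zero. These functions lie in the form domain but not in the operator domain. In [7] they are used one at a time. We use $u_1,\dots,u_m$ together, so that $\mu_q=q^2\pi^2$.

Integration by parts gives $h_\kappa(u_q,v)-\mu_q(u_q,v)=u_q'(1-)v(1)$. The functional $v\mapsto v(1)$ equals $h_\kappa(g,v)$, where
$$g(x)=\frac{x}{1+\kappa}\quad(x\le1),\qquad g(x)=\frac{e^{-\kappa(x-1)}}{1+\kappa}\quad(x\ge1).$$
Hence $u_q-\mu_q\mathbf H_\kappa^{-1}u_q=u_q'(1-)g$. The Gram matrix of these vectors in the form $h_\kappa$ is $\Xi\Psi\Xi-\Xi$. Since $h_\kappa(g,g)=1/(1+\kappa)$, we get
$$\big(\Xi^{1/2}\Psi\,\Xi^{1/2}-I\big)_{pq}=\frac{2(-1)^{p+q}}{1+\kappa}.$$

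There is only one nonzero defect, and $\zeta_m^2=2m/(1+\kappa)$. For $m=1$ this agrees with the value $\eta^2=2/(3+\kappa)$ in [7]. For all $m$ and $\kappa$, Theorem 3.5 gives a selection with
$$\sum_{q=1}^m\Big|\log\frac{\nu_q}{q^2\pi^2}\Big|\le\operatorname{arcosh}\Big(1+\frac{2m}{1+\kappa}\Big). \tag{5.1}$$

Take $m=\lfloor\kappa/\pi\rfloor$, so that the Ritz values fill the range up to the bottom $\kappa^2$ of the essential spectrum. The right side of (5.1) stays below $\operatorname{arcosh}(1+2/\pi)\approx1.076$, whereas $m$ times the bound (1.1) grows linearly in $\kappa$.

For comparison, the eigenvalues are $\lambda_q=k_q^2$, where $k_q+\arcsin(k_q/\kappa)=q\pi$. As $\kappa\to\infty$, the total logarithmic error of the natural pairing $\nu_q=\lambda_q$ is asymptotic to a Riemann sum for
$$\frac2\pi\int_0^1\frac{\arcsin x}x\,dx=\log2\approx0.693.$$

## 6. Conclusion

In the absence of a gap, a defect $\eta$ contributes at most $\operatorname{arcosh}(1/(1-\eta^2))$ to the total logarithmic error of the Ritz values. This amount is approached when many Ritz values interlace the eigenvalues in a geometric progression. In the absolute setting, the optimal constant in the trace norm version of Kahan's theorem for Ritz values is $\sqrt2$.

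We have not determined the optimal constant in each individual Schatten or Ky Fan norm. Also, the selection in Theorem 3.5(b) depends on the error function, and we do not know whether one selection serves all error functions at once. That would replace the factor $2$ on the far right of (1.4) by $\sqrt2$ and extend Corollary 3.7 to every unitarily invariant norm. By Proposition 4.2, no smaller factor is possible.

## References

1. R. Bhatia, *Matrix Analysis*, Springer, 1997.
2. C. Davis, W. M. Kahan and H. F. Weinberger, Norm-preserving dilations and their applications to optimal error bounds, *SIAM J. Numer. Anal.* 19 (1982).
3. Z. Drmač and V. Hari, Relative residual bounds for the eigenvalues of a Hermitian semidefinite matrix, *SIAM J. Matrix Anal. Appl.* 18 (1997).
4. K. Fan, On a theorem of Weyl concerning eigenvalues of linear transformations I, *Proc. Nat. Acad. Sci. USA* 35 (1949).
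5. K. Fan and G. Pall, Imbedding conditions for Hermitian and normal matrices, *Canad. J. Math.* 9 (1957).
6. F. Gesztesy, K. A. Makarov and S. N. Naboko, The spectral shift operator, arXiv:math/9901112.
7. L. Grubišić, On Temple–Kato like inequalities and applications, arXiv preprint, November 2005.
8. L. Grubišić, On eigenvalue and eigenvector estimates for nonnegative definite operators, arXiv:math/0503328.
9. L. Grubišić and J. S. Ovall, On estimators for eigenvalue/eigenvector approximations, *Math. Comp.* 78 (2009).
10. I.-B. Haas and Y. Nakatsukasa, Sharp error bounds for approximate eigenvalues and singular values from subspace methods, arXiv:2506.01207.
11. O. H. Hald, Inverse eigenvalue problems for Jacobi matrices, *Linear Algebra Appl.* 14 (1976).
12. W. Kahan, Inclusion theorems for clusters of eigenvalues of Hermitian matrices, technical report, University of Toronto, 1967.
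13. S. V. Kerov, Transition probabilities for continual Young diagrams and the Markov moment problem, *Funct. Anal. Appl.* 27 (1993).
14. C.-K. Li and R. Mathias, The Lidskii–Mirsky–Wielandt theorem: additive and multiplicative versions, *Numer. Math.* 81 (1999).
15. P. Massey, D. Stojanoff and S. Zárate, Majorization bounds for Ritz values of self-adjoint matrices, arXiv:1905.06998.
16. C. Remling, Uniqueness of reflectionless Jacobi matrices and the Denisov–Rakhmanov theorem, *Proc. Amer. Math. Soc.* 139 (2011).
17. G. W. Stewart and J.-G. Sun, *Matrix Perturbation Theory*, Academic Press, 1990.
18. B. Wendroff, On orthogonal polynomials, *Proc. Amer. Math. Soc.* 12 (1961).
19. L.-H. Zhang and R.-C. Li, A sharp unitarily invariant norm bound for the off-diagonal block perturbation of a Hermitian matrix, arXiv:2608.29009.
20. P. Zhu and A. V. Knyazev, Rayleigh–Ritz majorization error bounds of the mixed type, arXiv:1601.06146.
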